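# Learning Fair Policies without the Bellman Principle: When Greedy Multiobjective Q-Learning Works

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a reinforcement learning agent fair is to learn one Q-value per user and act greedily on a nonlinear welfare function of these values. The Bellman principle fails for such objectives, so the method has been regarded as a heuristic. We determine when it is correct for the long-run average reward. Suppose that the welfare function is concave and differentiable and that the greedy step may randomize. Then, in every communicating multiobjective MDP, the rewards collected by discounted Q-learning almost surely have near-optimal welfare, with a loss that vanishes as the discount factor $\gamma$ tends to one. The Q-table is not required to converge. Within the two standard families of welfare functions, concavity and differentiability are also necessary. In particular, the method fails for the generalized Gini function. Smoothing repairs it at a cost of order $H\sqrt{(1-\gamma)\log D}$, for $D$ users and a reference policy of bias span $H$. For two users, no surrogate welfare function achieves a better order. We also give a finite-time bound and a guarantee under function approximation.

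## 1 Introduction

When a controller serves several users, a natural goal is to maximize a welfare function of their long-run average rewards. Siddique, Weng and Zimmer (2020) studied this problem for the generalized Gini welfare function (GGF) and proposed to approach it with discounted algorithms. Their GGF-DQN learns a vector of Q-values and bootstraps from the action whose vector has the highest welfare.

They also identified the obstacle to justifying this algorithm. Fair preferences are dynamically inconsistent: a plan that is best from one state need not be best from the next. A greedy learner maximizes welfare separately in each state, with no record of the users' accumulated rewards and no shared weights. Nothing appears to coordinate its decisions. To our knowledge, no near-optimality guarantee is known for this type of algorithm with a general nonlinear welfare function.

We show that the obstacle disappears in the long run for smooth welfare functions. Under a fixed irreducible policy, the normalized values of different states differ by $O(1-\gamma)$. For a smooth function, making a greedy choice from a viewpoint displaced by this amount costs $O((1-\gamma)^2)$. These costs sum to $O(1-\gamma)$ over the effective horizon. At a kink, each choice can cost order $1-\gamma$, and the sum does not vanish.

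Our contributions are the following.

1. We prove an almost sure welfare guarantee for greedy vector Q-learning on a single trajectory (Theorem 3.1).
2. We characterize the welfare functions for which the method is asymptotically optimal (Theorem 3.2).
3. We repair the method for GGF and prove a matching lower bound over all monotone continuous surrogates (Corollary 4.1 and Theorem 4.2).
4. We extend the guarantee to finite time and to approximate Q-functions on general state spaces (Theorems 4.3 and 4.4).

## 2 Background

**Notations.** The norm $\|\cdot\|$ is the maximum norm on $\mathbb R^D$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the $j$-th basis vector. Throughout, $\gamma\in(0,1)$ and $\beta=1-\gamma$.

### 2.1 Multiobjective Markov Decision Processes

A multiobjective MDP (MOMDP) has finitely many states, finitely many actions in each state, transition probabilities $P(s'\mid s,a)$, and rewards $r(s,a)\in\mathbb R^D$. Let $N$ be the number of state-action pairs. The rewards lie in a compact convex set $K$ of diameter $R$.

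We assume that the MOMDP is *communicating*: for some finite $\Lambda\ge1$, every state can be reached from every other in expected time at most $\Lambda$. A weakly communicating MOMDP reduces to this case once the trajectory enters its closed communicating class.

Let $X$ be the polytope of invariant state-action distributions, and put $\mu_x=\sum_{s,a}x(s,a)r(s,a)$ for $x\in X$. Write $\bar r_T=\frac1T\sum_{t<T}r_t$ for the average reward collected. Under any policy, the limit points of the empirical state-action frequencies almost surely lie in $X$, by the martingale law of large numbers.

We normalize discounted values so that they lie in $K$. For a policy $\pi$ and a history $\tau$ ending in state $s$, let $V^\pi(\tau)$ be the expectation of $\beta\sum_{t\ge0}\gamma^tr_t$ over the future, with time counted from the end of $\tau$. Let

$$Q^\pi(\tau,a)=\beta r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(\tau,a,s').$$

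A pair $(\mu,H)$ with $\mu\in K$ is a **benchmark** if some policy satisfies $\|V^\pi(\tau)-\mu\|\le\beta H$ for every history $\tau$.

A stationary policy with constant gain $\mu$ has a vector bias $h$ satisfying $\mu+h=r_\pi+P_\pi h$. Its *bias span* is $\max_{s,s'}\|h(s)-h(s')\|$.

**Lemma 2.1.**

(i) A stationary policy with constant gain $\mu$ and bias span at most $H$ gives a benchmark $(\mu,H)$ for every $\gamma$. Such gains are dense in $\{\mu_x:x\in X\}$.

(ii) For every $x\in X$ and integer $1\le n\le1/\beta$, there is a benchmark with $\|\mu-\mu_x\|\le6R\Lambda/n$ and $H=R(n+2\Lambda)$.

### 2.2 Welfare Functions

A welfare function is a continuous function $f$ on an open convex set $\Omega\supset K$. The optimal long-run welfare is

$$f^*=\max_{x\in X}f(\mu_x).$$

Every policy satisfies $\limsup_T f(\bar r_T)\le f^*$ almost surely. Two families of welfare functions are standard.

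- **Absolute:** $\Omega=\mathbb R^D$ and $f(v+t\mathbf 1)=f(v)+t$ for all real $t$. Examples are the minimum, the Kolm–Pollak functions and GGF.
- **Relative:** $\Omega=(0,\infty)^D$, $f>0$, and $f(tv)=tf(v)$ for all $t>0$. Examples are the Nash welfare and the $p$-means.

For weights $w_1>\dots>w_D>0$ that sum to one, with $D\ge 2$, the generalized Gini function (Weymark, 1981) is

$$\mathrm{GGF}(v)=\min_{u\in\mathcal W}u\cdot v,$$

where $\mathcal W$ is the convex hull of the permutations of $w$.

## 3 Greedy Learning of Fair Policies

The algorithm, which we call **$f$-Q-learning**, keeps a table $Q_t(s,a)\in K$ with arbitrary initial entries. Fix $\theta\in\{0,\beta\}$. After playing $a_t$ in $s_t$ and observing $r_t$ and $s_{t+1}$, it performs three steps.

1. Choose a distribution $p_t$ over the actions of $s_{t+1}$ that maximizes
$$f\big(\theta r_t+(1-\theta)y_t\big),\qquad\text{where } y_t=\sum_ap_t(a)Q_t(s_{t+1},a).$$
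Ties may be broken arbitrarily. We call $y_t$ a *greedy vector*.
2. Update one entry:
$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t(\beta r_t+\gamma y_t).$$
3. Decide whether to explore. If so, choose any action $a_{t+1}$. Otherwise, draw $a_{t+1}$ from $p_t$.

The choice $\theta=\beta$ gives the target of GGF-DQN, and $\theta=0$ gives the usual scalarized rule. The substantive change from those algorithms is that step 1 maximizes over distributions of actions. For concave $f$, this is a concave maximization over a simplex.

The step size at the $n$-th visit to a pair is $\alpha(n)\in(0,1]$. A run is **admissible** if:

- $\alpha(n)$ is nonincreasing, $\sum_n\alpha(n)^2<\infty$, and $n\alpha(n)\to\infty$;
- almost surely, every pair is visited infinitely often and the exploratory steps have density zero.

For example, take $\alpha(n)=n^{-2/3}$ and play $N$ uniformly random actions from each time that is a perfect square.

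### 3.1 Theoretical Discussions

All proofs are in Appendix A. Unless stated otherwise, the results hold for both values of $\theta$.

**Near-Optimality without Convergence.** Let $K_\rho$ be the closed $\rho$-neighborhood of $K$. For concave differentiable $f$, define the linearization error

$$e(\rho)=\max\{f(v)+\nabla f(v)\cdot c-f(v+c):\ v\in K,\ \|c\|\le\rho\}.$$

Such a function is continuously differentiable, so $e(\rho)=o(\rho)$. If $f$ is $L$-smooth, then $e(\rho)\le L\rho^2/2$.

**Theorem 3.1.** *Let $f$ be concave and differentiable, let $(\mu,H)$ be a benchmark, and put $\rho=\beta(H+R)$. Suppose that $K_\rho\subset\Omega$ and that $f$ is $G$-Lipschitz on $K_\rho$. Then every admissible run satisfies, almost surely,*

$$\liminf_{T\to\infty}f(\bar r_T)\ \ge\ f(\mu)-2G\rho-\frac{e(\rho)}{\beta}.$$

*If $f$ is $L$-smooth, the loss is at most $(1-\gamma)\big[2G(H+R)+\frac L2(H+R)^2\big]$.*

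The guarantee concerns the rewards that the users actually receive. It depends on the MOMDP only through the benchmark and the reward range. No mixing assumption is made on the policies that the learner follows.

The proof measures an entry of the table by $f(\mu+Q-Q^\pi)$, where $\pi$ is the benchmark policy. The largest shortfall of this quantity below $f(\mu)$ contracts by the factor $\gamma$, up to an error $e(\rho)$. A separate telescoping argument shows that the rewards and the greedy vectors have the same long-run average.

**Characterization of Sound Welfare Functions.** Call $f$ **sound** if the following holds for every communicating MOMDP, every compact convex $K\subset\Omega$ containing its rewards, and every $\varepsilon>0$: for all $\gamma$ close enough to one, every admissible run satisfies $\liminf_Tf(\bar r_T)\ge f^*-\varepsilon$ almost surely.

**Theorem 3.2.** *Every concave differentiable welfare function is sound. An absolute or relative welfare function is sound if and only if it is concave and differentiable.*

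Thus the Nash welfare, the $p$-means with $-\infty<p\le1$, and the Kolm–Pollak functions are sound. The minimum and GGF are not, and their failure can be severe.

**Proposition 3.3.** *For every $\varepsilon>0$, there is a communicating MOMDP with rewards in $[0,1]^D$ and the following property. For every $\gamma$, there is an initial table from which all admissible runs of GGF-Q-learning obtain at most a fraction $Dw_D+\varepsilon$ of the optimal welfare. The same holds if step 1 is restricted to single actions.*

For $D=16$ and $w_i\propto2^{-i}$, as in the data center experiment of Siddique et al. (2020), $Dw_D$ is below $0.025\%$. The next example shows that there need not be any good fixed point.

**Example 3.4.** Let $D=2$, $\theta=0$ and $\kappa=(w_1-w_2)/2$, so that

$$\mathrm{GGF}(v)=\tfrac12(v_1+v_2)-\kappa|v_1-v_2|.$$

Two states are visited alternately. State 1 offers the rewards $(1,0)$ and $(\frac{3-\kappa}4,\frac{1-\kappa}4)$. State 2 offers their mirror images.

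At a fixed point of the expected update, let $\zeta_s\in[\frac12,1]$ be the expected reward gap in favor of user $s$ in state $s$. By symmetry, assume $\zeta_1\ge\zeta_2$. The value gap in state 1 is $(\zeta_1-\gamma\zeta_2)/(1+\gamma)>0$, so moving probability to the second action strictly increases GGF. Greediness forces $\zeta_1=\frac12$, and hence $\zeta_2=\frac12$. Every fixed point therefore pays each user $\frac12-\frac\kappa4$, although $\frac12$ each is feasible.

**Necessity of Randomization.** Smoothness alone does not suffice when step 1 is deterministic.

**Example 3.5.** There are two states. In state $s$, one can stay and receive $\mathbf e_s$, or switch and receive $0$. Let $f$ be symmetric and strictly increasing, with $f(\frac12,\frac12)>f(1,0)$, and let $\theta=0$. The table $Q(s,\text{stay})=\mathbf e_s$, $Q(s,\text{switch})=\gamma\mathbf e_{3-s}$ is fixed under deterministic greedy updates. If exploratory excursions end in state 1, then $\bar r_T\to(1,0)$.

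This example also shows that solving the discounted problem exactly is no substitute for Theorem 3.1. Discounted values from state 1 satisfy $v_1+v_2/\gamma\le1$, with equality exactly when the policy never switches back. For $\gamma>w_2/w_1$, GGF is maximized on this line at $v_1=v_2$. The stationary discounted optimum therefore leaves state 1 and never returns. Its long-run welfare is $w_2$, whereas the optimum is $\frac12$. So the approximation error discussed by Siddique et al. (2020) need not vanish as $\gamma\to1$.

## 4 Algorithms

**Smoothed GGF.** For $\eta>0$, define

$$f_\eta(v)=\min_{u\in\mathcal W}\Big\{u\cdot v+\frac1\eta\sum_iu_i\log(Du_i)\Big\}.$$

This function is symmetric, strictly increasing, concave and smooth.

**Corollary 4.1.** *Let $K=[0,1]^D$, let $(\mu,H)$ be a benchmark, and set $\eta=\sqrt{2\log(D)/\beta}\,/(H+1)$. Every admissible run of $f_\eta$-Q-learning satisfies, almost surely,*

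$$\liminf_{T\to\infty}\mathrm{GGF}(\bar r_T)\ge\mathrm{GGF}(\mu)-4(H+1)\sqrt{(1-\gamma)\log D}.$$

*With $\eta$ chosen from $\Lambda$, $\gamma$ and $D$ alone, the loss relative to the optimal long-run GGF is $O\big((\Lambda^2(1-\gamma)\log D)^{1/4}\big)$.*

For two users, no other surrogate improves the order of the first bound, even if it is tailored to $\gamma$ and $H$.

**Theorem 4.2.** *Let $D=2$, $\theta=0$ and $\kappa=(w_1-w_2)/2$. Fix $\gamma$, an integer $n\ge1$, and a continuous nondecreasing function $\Phi$ on $[0,1]^2$. There exist a deterministic communicating MOMDP with rewards in $[0,1]^2$, a stationary policy with constant gain $\mu$ and bias span at most $2n$, and an admissible run of $\Phi$-Q-learning such that*

$$\lim_{T\to\infty}\mathrm{GGF}(\bar r_T)\le\mathrm{GGF}(\mu)-\frac\kappa{96}\min\{1,\,n\sqrt{1-\gamma}\}.$$

Both bounds refer to the worst case over initial tables, tie-breaking and exploration.

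**Finite Time.** The proof of Theorem 3.1 also applies to a constant step size.

**Theorem 4.3.** *Take $f$, $(\mu,H)$, $\rho$ and $G$ as in Theorem 3.1. Use a constant step size $\alpha\in(0,1]$, and fix $T$ and $\iota\ge1$. With probability at least $1-4NDT\exp(-\iota)$, the following holds. If at most $\varepsilon T$ of the first $T$ steps explore, and every $C\le T$ consecutive steps among them visit all pairs, then*

$$f(\bar r_T)\ge f(\mu)-2G\rho-\frac{e(\rho)}\beta-\frac{GR}\beta\left(4\sqrt{\alpha\iota}+\frac{3C}{\alpha T}+\sqrt{\frac{2\iota}T}+\varepsilon\right).$$

**Function Approximation.** The preceding results concern an agent that keeps learning. A frozen policy can be certified through its Bellman residual. Here the state space may be any standard Borel space, the action set is finite, and all maps are measurable.

Let $Q$ be any function with values in $K$, such as a trained network, and let $\sigma$ be a stationary policy. Define

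$$V(s)=\sum_a\sigma(a\mid s)Q(s,a),\qquad \delta=\beta r+\gamma PV-Q,$$

$$g(s)=\max_a\nabla f(V(s))\cdot\big(Q(s,a)-V(s)\big).$$

The gap $g$ vanishes exactly when $\sigma$ is greedy with $\theta=0$.

**Theorem 4.4.** *Take $f$, $\rho$ and $G$ as in Theorem 3.1, with the benchmark $(\mu,H)$ given by a stationary policy $\pi$. Let $d$ be any invariant state-action distribution of $\sigma$. Let $\nu$ be the normalized discounted occupation distribution of $\pi$ started from the state marginal of $d$. Then*

$$f(\mathbb E_dr)\ge f(\mu)-G\rho-\frac{e(\rho)+\mathbb E_\nu g+G\,\mathbb E_\nu\|\delta\|+G\,\|\mathbb E_d\delta\|}{1-\gamma}.$$

When $\delta=0$ and $g=0$, no one-step deviation improves the welfare seen from any state. The policy is then a consistent plan in the sense of Strotz (1955). Thus, for smooth concave welfare, every stationary consistent plan is nearly optimal in the long run.

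## 5 Related Work

Q-learning with a nonlinear ordering of value vectors goes back at least to Gábor et al. (1998), and was studied with Chebyshev scalarization by Van Moffaert et al. (2013). Siddique et al. (2020) applied the approach to GGF. Siddique et al. (2026) developed non-stationary and stochastic variants. The closest theoretical work is that of Fan et al. (2023), who state a convergence theorem for a welfare Q-learning algorithm and note that its limit carries no optimality guarantee. We do not use that theorem. Roijers et al. (2013), Agarwal and Aggarwal (2023), and Vamplew et al. (2024) discuss why Bellman updates can fail under nonlinear utilities.

Known guarantees for nonlinear objectives use other mechanisms. These include a shared weight vector adjusted over time (Mannor and Shimkin, 2004; Cheung, 2019; Zahavy et al., 2021; Park et al., 2024), optimization over occupation distributions (Agarwal and Aggarwal, 2023), and set-valued dynamic programming (Feinstein et al., 2026). We do not claim better sample complexity than these methods. Our results show that the local greedy rule is itself correct, and identify when.

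Stolyar (2005) proved a related asymptotic optimality theorem for gradient scheduling. There the state process is uncontrolled, and the gradient is evaluated at a single average of past rewards.

Several ingredients of our proofs are borrowed. The local linearity of smooth preferences is central to Machina (1982), and the first-order effect of kinks to Segal and Spivak (1990). Our shift by $Q^\pi$ is a vector form of potential-based shaping (Ng et al., 1999), used only in the analysis. The separation of sampling noise follows Tsitsiklis (1994). The smoothing is that of Nesterov (2005), and Do and Usunier (2022) smoothed GGF for ranking problems.

## 6 Conclusion

The failure of the Bellman principle does not prevent greedy Q-learning from achieving long-run fairness. With a randomized greedy step, the method works for every smooth concave welfare function, and for no other function in the two standard families. It remains open whether the exponent $1/4$ in Corollary 4.1 is optimal, and how the smoothed method performs with deep networks.

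## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

(i) Since $r_\pi-\mu=(I-P_\pi)h$,

$$V^\pi-\mu=\beta\Big(h-\sum_{t\ge1}\beta\gamma^{t-1}P_\pi^th\Big).$$

In each state, the sum is a convex combination of values of $h$. The norm is therefore at most $\beta H$.

For density, mix $x\in X$ with a small multiple of the invariant distribution of the uniform policy. The result $x'$ has full support. The policy $\pi(a\mid s)\propto x'(s,a)$ is irreducible and has constant gain $\mu_{x'}$.

(ii) Fix a state $s^\circ$. The policy travels to $s^\circ$ and then repeats the following cycle: draw a state from the marginal of $x$, travel there, follow $x(\cdot\mid s)$ for $n$ steps, and return to $s^\circ$. Each journey minimizes the expected hitting time. After an action that it would not have played, the policy starts afresh.

Let $\mu$ be the value at the start of a cycle. Given any history and any internal random choices, the next cycle starts within $n+2\Lambda$ steps in expectation. Hence $\|V^\pi(\tau)-\mu\|\le\beta R(n+2\Lambda)$.

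Let $T_c$ be the length of a cycle and $T_1$ that of its first journey. Renewal gives

$$(1-\mathbb E\gamma^{T_c})(\mu-\mu_x)=\mathbb E\sum_{t<T_c}\beta\gamma^t(r_t-\mu_x).$$

The two journeys contribute at most $2\beta R\Lambda$ in norm. The middle part is $\gamma^{T_1}Y$, where $\|Y\|\le R$ and, by invariance of $x$, $\mathbb EY=0$. It contributes $\|\mathbb E(\gamma^{T_1}-1)Y\|\le\beta R\Lambda$. Finally, $1-\mathbb E\gamma^{T_c}\ge1-\gamma^n\ge\beta n/2$. ∎

### A.2 Two Lemmas on the Greedy Step

Assume the hypotheses of Theorem 3.1, and write $e=e(\rho)$. The first lemma says that a maximizer remains nearly optimal when the whole choice set is translated.

**Lemma A.1.** *Let $v$ maximize $f$ on a convex subset of $K$. For every $v'$ in that subset and every $\|c\|\le\rho$, we have $f(v+c)\ge f(v'+c)-e$.*

*Proof.* Concavity and the definition of $e$ give

$$f(v'+c)\le f(v)+\nabla f(v)\cdot(v'-v+c)\le f(v+c)+e+\nabla f(v)\cdot(v'-v).\tag{1}$$

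The last term is nonpositive by first-order optimality. ∎

Let $\pi$ be the benchmark policy. Then $\|Q^\pi(\tau,a)-\mu\|\le\beta R+\gamma\beta H\le\rho$. For a pair $i=(s,a)$ and $q\in K$, define

$$\Delta_i(q)=\sup_{\tau\text{ ending in }s}\Big[f(\mu)-f\big(\mu+q-Q^\pi(\tau,a)\big)\Big].$$

The arguments of $f$ lie in $K_\rho$. So $\Delta_i$ is convex, $G$-Lipschitz and at most $GR$. Put $m(Q)=\max\{0,\max_i\Delta_i(Q(i))\}$.

**Lemma A.2.** *Let $y$ be a greedy vector for the table $Q$ in state $s'$, after a reward $r\in K$. For every history $\tau'$ ending in $s'$,*

$$f\big(\mu+\gamma(y-V^\pi(\tau'))\big)\ge f(\mu)-\gamma m(Q)-e.\tag{2}$$

*Moreover,*

$$f(y)\ge f(\mu)-m(Q)-2G\rho.\tag{3}$$

*Proof.* Write $V=V^\pi(\tau')$, $m=m(Q)$ and $\lambda=1-\theta\in[\gamma,1]$. Let $y'=\sum_a\pi(a\mid\tau')Q(s',a)$. Jensen's inequality gives

$$f(\mu+y'-V)\ge f(\mu)-m.\tag{4}$$

By concavity, $f(\mu+\lambda(y'-V))\ge f(\mu)-\lambda m$. Apply Lemma A.1 with

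$$v=\theta r+\lambda y,\qquad v'=\theta r+\lambda y',\qquad c=\mu-\theta r-\lambda V,$$

noting that $\|c\|\le\theta R+\lambda\beta H\le\rho$. We obtain

$$f\big(\mu+\lambda(y-V)\big)\ge f(\mu)-\lambda m-e.$$

Mixing this point, with weight $\gamma/\lambda$, with the point $\mu$ proves (2).

Next, $f(v)\ge f(v')$ implies $f(y)\ge f(y')-2G\theta R$. Inequality (4) implies $f(y')\ge f(\mu)-m-G\beta H$. Together these give (3). ∎

### A.3 Proofs of Theorems 3.1 and 4.3

Let $i_t=(s_t,a_t)$, and let $\mathcal F_t$ contain the run up to the choice of $a_t$.

**Step 1: the greedy vectors have high welfare.** Let $B_t=\mathbb E[\beta r_t+\gamma y_t\mid\mathcal F_t]\in K$. For every history $\tau$ ending in $s_t$,

$$\mu+B_t-Q^\pi(\tau,a_t)=\mathbb E\big[\mu+\gamma\big(y_t-V^\pi(\tau,a_t,s_{t+1})\big)\,\big|\,\mathcal F_t\big].$$

By (2) and Jensen's inequality,

$$\Delta_{i_t}(B_t)\le\gamma m(Q_t)+e.\tag{5}$$

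Define a noise table by $W_0=0$ and

$$W_{t+1}(i_t)=(1-\alpha_t)W_t(i_t)+\alpha_t(\beta r_t+\gamma y_t-B_t),$$

leaving the other entries unchanged. The table $U_t=Q_t-W_t$ satisfies $U_{t+1}(i_t)=(1-\alpha_t)U_t(i_t)+\alpha_tB_t$, so its entries stay in $K$. Also,

$$m(Q_t)\le m(U_t)+G\|W_t\|.\tag{6}$$

Suppose that $\|W_t\|\le\omega$ on some time interval. Put

$$b=\frac{e+G\omega}\beta,\qquad d_t(i)=\Delta_i(U_t(i))-b,\qquad E_t=\max\{0,\max_id_t(i)\}.$$

Then $m(U_t)\le b+E_t$. Convexity of $\Delta_{i_t}$, with (5) and (6), gives

$$d_{t+1}(i_t)\le(1-\alpha_t)d_t(i_t)+\alpha_t\gamma E_t.\tag{7}$$

In particular, $E_t$ is nonincreasing on the interval.

We use a standard fact (Tsitsiklis, 1994, Lemma 1). A recursion $W\leftarrow(1-\alpha)W+\alpha\xi$, with bounded martingale differences $\xi$ and predictable steps in $[0,1]$, tends to zero almost surely if $\sum\alpha=\infty$ and $\sum\alpha^2$ is bounded by a constant. Hence $W_t\to0$ in an admissible run.

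For each $\omega>0$, inequality (7) therefore holds for all large $t$, and $E_t$ decreases to a limit $E_\infty$. The step sizes of each pair have infinite sum, so (7) gives $\limsup_td_t(i)\le\gamma E_\infty$ for every $i$. Thus $E_\infty\le\gamma E_\infty$, and $E_\infty=0$. Letting $\omega\to0$ yields $\limsup_tm(Q_t)\le e/\beta$. By (3),

$$\liminf_tf(y_t)\ge f(\mu)-2G\rho-e/\beta.\tag{8}$$

**Step 2: the rewards track the greedy vectors.** Let $\delta_t=\beta r_t+\gamma y_t-Q_t(i_t)$. Fix a pair, and let $q_0,q_1,\dots$ be the successive values of its entry. Put $c_k=1/\alpha(k)$ and $c_0=0$. The sum of $\delta_t$ over the first $n$ visits to this pair is

$$\sum_{k=1}^nc_k(q_k-q_{k-1})=\sum_{k=1}^n(c_k-c_{k-1})(q_n-q_{k-1}).$$

Since $c_k$ is nondecreasing, this has norm at most $R/\alpha(n)$. Consequently, $\|\sum_{t<T}\delta_t\|\le NR/\alpha(T)$.

Summing the identity $\beta(r_t-y_t)=\delta_t+Q_t(i_t)-y_t$ gives

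$$\begin{aligned}\beta\sum_{t<T}(r_t-y_t)={}&\sum_{t<T}\delta_t+\big[Q_0(i_0)-Q_T(i_T)\big]\\&+\sum_{t<T}\big[Q_{t+1}(i_{t+1})-Q_t(i_{t+1})\big]+\sum_{t<T}\big[Q_t(i_{t+1})-y_t\big].\end{aligned}$$

In the last sum, the non-exploratory terms form a martingale $M_T$ with increments bounded by $R$, because $a_{t+1}$ is drawn from $p_t$. If $n_T$ steps are exploratory, then

$$\beta\Big\|\sum_{t<T}(r_t-y_t)\Big\|\le\frac{NR}{\alpha(T)}+R+R\sum_{t<T}\alpha_t+Rn_T+\|M_T\|.\tag{9}$$

In an admissible run, the right side is almost surely $o(T)$. Concavity and the Lipschitz bound give $f(\bar r_T)\ge\frac1T\sum_{t<T}f(y_t)-o(1)$. With (8), this proves Theorem 3.1. ∎

**Constant step size.** After $n$ visits, an entry of $W$ is a sum of martingale differences bounded by $R$, with weights $\alpha(1-\alpha)^{n-k}$. The squared weights sum to at most $\alpha$. Apply Azuma's inequality to each pair, each coordinate and each $n\le T$, and also to $M_T$. With the stated probability,

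$$\max_{t\le T}\|W_t\|\le\omega:=R\sqrt{2\alpha\iota},\qquad\|M_T\|\le R\sqrt{2T\iota}.$$

By (7), an updated entry satisfies $d_{t+1}(i_t)\le(1-\alpha\beta)E_t$. Each window of $C$ steps updates every entry, so $E_t\le GR(1-\alpha\beta)^{\lfloor t/C\rfloor}$. Using (6),

$$\frac1T\sum_{t<T}m(Q_t)\le\frac{e+2G\omega}\beta+\frac{GRC}{\alpha\beta T}.$$

Combine this with (3) and (9), using $N\le C$ and $\alpha\le\sqrt{\alpha\iota}$. This proves Theorem 4.3. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 3.3

**Sufficiency.** By Lemma 2.1(i), there is a benchmark, independent of $\gamma$, with $f(\mu)\ge f^*-\varepsilon/2$. Since $e(\rho)=o(\rho)$, the loss in Theorem 3.1 tends to zero as $\gamma\to1$.

**A trap for the learner.** Suppose that the points $y,y+d_1,\dots,y+d_k\in\Omega$ and $t_0\in(0,1]$ satisfy

$$f(y+td_j)<f(y)\quad\text{for all }j\text{ and }0<t\le t_0,\qquad f(y+\bar d)>f(y),\tag{10}$$

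where $\bar d=\frac1k\sum_jd_j$. We show that $f$ is not sound.

Arrange $k$ decision states in a cycle. In state $j$, the *default* action pays $y$ and moves to the next decision state. The *detour* action starts a forced path to the same state, which pays $y+d_j$ for $\ell$ steps and then $y$ for one step. Always taking the detour has gain $y+\frac\ell{\ell+1}\bar d$. Fix $\ell$ large enough that this gain has welfare above $f(y)$.

Initialize the table at the action values of the default policy. Every decision state is entered with reward $y$. A distribution that gives probability $p$ to the detour is therefore scored in step 1 as

$$f\big(y+(1-\theta)\,p\,(1-\gamma^\ell)\,d_j\big).$$

If $1-\gamma^\ell\le t_0$, the unique maximizer is $p=0$. Every target then equals the current entry, so the table never changes. Every admissible run has $\bar r_T\to y$, and $f$ is not sound.

**Necessity of concavity.** Suppose that $f$ is not quasi-concave. Then some $u$ on a segment $[x,z]$ satisfies $f(u)<\min\{f(x),f(z)\}$. Choose $c$ strictly between these two numbers. Let $y$ be the first point on the way from $u$ to $x$ with $f(y)=c$. Condition (10) holds with $k=1$ and $d_1=z-y$. Hence a sound function is quasi-concave.

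In the two families, quasi-concavity implies concavity. In the absolute case, apply it to $x-f(x)\mathbf 1$ and $z-f(z)\mathbf 1$, which both have welfare zero. In the relative case, apply it to $x/f(x)$ and $z/f(z)$. This gives $f(x+z)\ge f(x)+f(z)$, and concavity follows by homogeneity.

**Necessity of differentiability.** Suppose that the concave function $f$ has distinct supergradients $g_1,g_2$ at $y$. Let $u=\mathbf 1$ in the absolute case and $u=y$ in the relative case. Near $t=0$, the map $t\mapsto f(y+tu)$ is affine with some slope $c>0$. Thus $g_1\cdot u=g_2\cdot u=c$, and $g_1,g_2$ are linearly independent.

Choose $d$ with $g_1\cdot d=-2c$ and $g_2\cdot d=2c$. For small $\epsilon>0$, put $d_1=\epsilon(u+d)$ and $d_2=\epsilon(u-d)$. Then $f(y+td_j)\le f(y)-t\epsilon c$, whereas $f(y+\bar d)=f(y)+\epsilon c$. So (10) holds, which proves Theorem 3.2. ∎

For Proposition 3.3, take $k=D$, $y=c\mathbf 1$ with $w_D<c<1/D$, and $d_j=\mathbf e_j-y$. For $0<t\le1$,

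$$\mathrm{GGF}(y+td_j)=(1-t)c+tw_D<c.$$

The trap therefore works for every $\gamma$, with or without randomization. The learner obtains welfare $c$, while the welfare of the detour policy tends to $1/D$ as $\ell\to\infty$. Take $c$ close to $w_D$ and $\ell$ large. ∎

### A.5 Proof of Corollary 4.1

The entropy term lies in $[0,\log D]$, so $\mathrm{GGF}\le f_\eta\le\mathrm{GGF}+\log(D)/\eta$. By Pinsker's inequality, it is 1-strongly convex for the $\ell_1$ norm. If $u$ is the minimizer at $v$, then

$$0\ge f_\eta(v+c)-f_\eta(v)-u\cdot c\ge\min_{u'}\Big\{(u'-u)\cdot c+\frac{\|u'-u\|_1^2}{2\eta}\Big\}\ge-\frac\eta2\|c\|^2.$$

Theorem 3.1 applies with $G=R=1$ and $e(\rho)\le\eta\rho^2/2$. The loss in GGF is at most

$$2\beta(H+1)+\frac{\eta\beta(H+1)^2}2+\frac{\log D}\eta=(H+1)\big(2\beta+\sqrt{2\beta\log D}\big)\le4(H+1)\sqrt{\beta\log D}.$$

For the second claim, let $q=\Lambda\sqrt{\beta\log D}$. The loss never exceeds one, so assume $q\le0.4$. Then $\beta\le1/4$, and $n=\lceil\Lambda/\sqrt q\rceil$ satisfies $n\le(\beta\log2)^{-1/2}+1\le1/\beta$. Apply Lemma 2.1(ii) to an optimal $x$. The total loss is at most

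$$6\Lambda/n+4(n+2\Lambda+1)\sqrt{\beta\log D}=O(\sqrt q).\qquad∎$$

### A.6 Proof of Theorem 4.2

We show that $\Phi$ either selects an unbalanced point in a one-state problem, or bends so sharply that it misses a profitable cycle. Set

$$q=n\sqrt\beta,\quad\varepsilon=\frac\kappa{96}\min\{1,q\},\quad Z=\frac{2\varepsilon}\kappa,\quad k=\Big\lceil\frac1{2q}\Big\rceil,\quad\sigma=\frac\kappa{2nk}.$$

Then $Z\le q/48$ and $k\le1/\min\{1,q\}$. For $0\le j\le nk$, define

$$z(y)=y_1-y_2,\qquad\lambda_j(y)=\tfrac12(y_1+y_2)-j\sigma z(y).$$

Since $j\sigma\le\kappa/2\le1/4$, each $\lambda_j$ is a convex combination of the coordinates, and

$$\mathrm{GGF}(y)\le\lambda_j(y)-\tfrac\kappa2|z(y)|.\tag{11}$$

Starting from $b_0=\frac12$, construct the following objects recursively. Let $\mathcal P_j=\{y\in[0,1]^2:\lambda_j(y)\le b_j\}$. Let $y^j$ maximize $\Phi$ on $\mathcal P_j$, with $\lambda_j(y^j)=b_j$. Such a maximizer exists because moving toward $\mathbf 1$ does not decrease $\Phi$. Put $b_{j+1}=\lambda_{j+1}(y^j)$, and choose $y^{j+1}=y^j$ whenever $y^j$ also maximizes $\Phi$ on $\mathcal P_{j+1}$. Write $z_j=z(y^j)$.

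**Case 1: $|z_j|\ge Z$ for some $j$.** Take one state with two actions, paying $y^j$ and $b_j\mathbf 1$. Initialize the table at the action values of the policy that always plays the first action. Both entries lie in the convex set $\mathcal P_j$, so the first action is greedy and the table stays fixed. By (11), the second action has welfare higher by at least $\varepsilon$.

**Case 2: $|z_j|<Z$ for all $j$.** Since $b_{j+1}=b_j-\sigma z_j$, we have $|b_j-\frac12|\le\varepsilon$. Define

$$F_j=\lambda_j(y^{j+1})-b_j=\sigma(z_{j+1}-z_j).$$

Either $y^{j+1}=y^j$, or $\Phi(y^{j+1})>\Phi(y^j)$ and hence $y^{j+1}\notin\mathcal P_j$. In both cases $F_j\ge0$. The $F_j$ sum to at most $2\sigma Z$. So one of the $k$ blocks $\{i,\dots,i+n-1\}$ satisfies

$$\Pi:=\frac1\beta\sum_{j=i}^{i+n-1}F_j\le\frac{2\sigma Z}{k\beta}\le\frac{\sigma n^2}{12}.$$

*The MOMDP.* Form a ring of $2n$ main states with labels $i,i+1,\dots,i+n,i+n-1,\dots,i+1$. A state with label $j$ has two actions. The *loop* pays $y^j$. The *move* advances along the ring and pays the vector $r^j$ determined by

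$$\lambda_j(r^j)=b_j,\qquad z(r^j)=\zeta_j:=\frac{j-i}n-\frac12.$$

On the arc from label $j$ up to label $j+1$, insert $\ell_j=\lceil4F_j/\beta\rceil$ states with a single action. Each pays $(b_j-c_j)\mathbf 1$, where $c_j=F_j/(\beta\ell_j)\le\frac14$, and $c_j=0$ if $\ell_j=0$. The coordinates of these rewards and of $r^j$ are within $\varepsilon+\frac38$ of $\frac12$. All rewards therefore lie in $[0,1]^2$.

*The run.* Initialize the table at the action values of the policy that loops in every main state. At label $j$, a downward move has value $\beta r^j+\gamma y^{j-1}$, on which $\lambda_j$ equals $b_j$. On the value of an upward move, $\lambda_j$ equals

$$b_j+\gamma\big[\gamma^{\ell_j}F_j-(1-\gamma^{\ell_j})c_j\big]\le b_j,$$

because $1-\gamma^\ell\ge\ell\beta\gamma^\ell$. So both entries at label $j$ lie in $\mathcal P_j$, looping is greedy, and the table stays fixed.

Let the run loop at a main state whose $b_j$ takes the smallest value $b_{\min}$ on the ring. Let it explore through complete tours of density zero. By (11), its long-run welfare is at most $b_{\min}$.

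*The better policy.* The policy that always moves follows a cycle of length at most $3n+4\Pi\le4n$. Its bias differences are sums of $r-\mu$ along arcs, and the shorter arc between two states has length at most $2n$. Its bias span is thus at most $2n$.

Over the main states, $\sum\zeta_j=0$ by symmetry. Also $\sum\zeta_j^2\ge n/6$, since the trapezoidal rule overestimates $\int_{-1/2}^{1/2}x^2\,dx$. It follows that $\sum j\sigma\zeta_j=\sigma n\sum\zeta_j^2\ge\sigma n^2/6$.

The mean of the two coordinates of $r^j$ is $b_j+j\sigma\zeta_j$. Hence the gain has two equal coordinates, each at least

$$b_{\min}+\frac{\sigma n^2/6-\Pi}{4n}\ge b_{\min}+\frac{\sigma n}{48}=b_{\min}+\frac\kappa{96k}\ge b_{\min}+\varepsilon.\qquad∎$$

### A.7 Proof of Theorem 4.4

Let $u(s)=f(\mu+V(s)-V^\pi(s))$. A subscript $\pi$ denotes averaging over $a\sim\pi(\cdot\mid s)$. Inequality (1), with $v=V(s)$, $v'=Q_\pi(s)$ and $c=\mu-V^\pi(s)$, gives

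$$u\ge f(\mu+Q_\pi-V^\pi)-e(\rho)-g.$$

We have $Q_\pi-V^\pi=\gamma P_\pi(V-V^\pi)-\delta_\pi$. The Lipschitz bound and Jensen's inequality then yield

$$u\ge\beta f(\mu)+\gamma P_\pi u-G\|\delta_\pi\|-e(\rho)-g.$$

Iterating this inequality and integrating against $d$ gives

$$\mathbb E_du\ge f(\mu)-\frac{e(\rho)+\mathbb E_\nu g+G\,\mathbb E_\nu\|\delta\|}\beta.$$

By invariance of $d$, $\mathbb E_dQ=\mathbb E_dV=\mathbb E_dPV$. Hence $\mathbb E_dr=\mathbb E_dV+\mathbb E_d\delta/\beta$. Finally, $f(\mathbb E_dV)\ge\mathbb E_df(V)\ge\mathbb E_du-G\rho$. These three relations and the Lipschitz bound prove the theorem. ∎
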